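# Coarse resampling of pseudo-populations: asymptotically optimal weights and consistent precision estimates for design-based maps of scale regular surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Design-based maps are often obtained by inverse distance weighting, with the power tuned by leave-one-out cross-validation and the precision assessed by a pseudo-population bootstrap. It is shown that the former can be asymptotically suboptimal, that the latter can be inconsistent, and that both defects are removed by resampling the pseudo-population at a coarser spacing. The results hold on convex regions, under uniform random sampling and under every stationary scheme satisfying two moment conditions, including systematic and randomly shifted tessellation stratified sampling. The surface is fixed, and its squared increments are assumed to follow a limiting power law with unknown exponent. This covers smooth surfaces, surfaces with jumps along curves and many fractal surfaces.

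The coarse bootstrap selects an asymptotically best power among those bounded away from 2 (from 3 for smooth surfaces), and estimates the corresponding mean integrated squared error with vanishing relative error. It also gives a map that is asymptotically optimal among all translation invariant weightings of the $k$ nearest observations with weights bounded by $k$, even those chosen knowing the surface. For large $k$, this map is asymptotically strictly more precise than inverse distance weighting with the best such power. For powers above 3, asymptotically exact confidence intervals are obtained at interior points with non-zero gradient.

**Keywords** Design-based inference · Inverse distance weighting · Pseudo-population bootstrap · Systematic sampling · Asymptotic optimality

## 1 Introduction

Forest inventories and soil surveys are increasingly expected to deliver maps as well as totals. Two decisions then have to be made from a single sample: how to weight the observations around each unsampled location, and what precision to report. Both are hardest under the spatially balanced schemes preferred in practice. A systematic sample, for instance, contains no pair of locations as close as the distances over which the map interpolates.

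In the design-based approach the surface is fixed and only the sample is random. Fattorini et al. (2018, 2022) established the consistency of the inverse distance weighting (IDW) and nearest neighbour (NN) interpolators in this setting. Fattorini et al. (2023) extended consistency to powers $\alpha$ selected by leave-one-out cross-validation (LOOCV). They also estimated precision by treating the map as a pseudo-population and resampling it with the original scheme. They expected the bootstrap distribution to approach the true one, and gave the bound $\sqrt{10}$ for the ratio between the expected estimate and the true root mean squared error. This leaves open whether the selected power is a good one, whether IDW weights are efficient at all, and whether the reported precision is correct.

Related results use other assumptions. Bartel and Hielscher (2021) prove concentration of LOOCV for independent locations. Milà et al. (2022) and Brenning and Suesse (2026) adjust validation to the distribution of prediction distances. Pronzato and Rendas (2025) reweight LOOCV residuals by means of a Gaussian process. Asymptotic optimality of kriging is known under random field models (Stein 1999; Bevilacqua and Araya 2026). To my knowledge, neither optimal weights nor a ratio-consistent estimator of map error is available for a fixed surface under systematic sampling.

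This paper provides both, for surfaces whose squared increments have a scaling limit. The starting point is that a pseudo-population is wrong at the sampling distance but right at larger distances. Coarse resamples therefore reveal the error of all weighting rules simultaneously, without second-order inclusion probabilities. The main result is that the weights learned in this way are asymptotically optimal for their neighbourhood size and, with enough neighbours, strictly better than IDW.

Several ingredients have precedents. Expressing design-based errors through the increments of a fixed function is the transitive method of Matheron (1971). Smaller resamples were used by Hall (1990) and Bickel et al. (1997), and unknown rates were estimated from several resample sizes by Bertail et al. (1999). In image processing, validation at reduced resolution (Wald et al. 1997) and the transfer of least squares weights between resolutions (Li and Orchard 2001) are established heuristics.

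Section 2 gives the setting and Sect. 3 the limiting error of linear interpolators. Sections 4 and 5 concern the choice of the power and of the weights, Sect. 6 concerns precision, and Sect. 7 concludes. Formal statements and proofs are in the Appendices.

## 2 Notation and setting

Let $A\subset\mathbb R^2$ be compact and convex, with area $\lambda(A)>0$, and let $f$ be a bounded measurable function on $A$. Write $\|\cdot\|_B$ for the $L^2$ norm on $B\subseteq A$, omitting the subscript when $B=A$.

A scheme provides a sample $S_t$ for each spacing $t>0$. Two kinds are considered.

- Under uniform random sampling (URS), $S_t$ consists of $\lfloor\lambda(A)/t^2\rfloor$ independent uniform points. In this case $\Xi$ denotes a Poisson process of unit intensity.
- Under a stationary scheme, $S_t=A\cap t\Xi$, where $\Xi$ is a stationary simple point process of unit intensity. Its number of points in the unit square and its distance from the origin must have moments of all orders. Examples are systematic grid sampling (SGS) and tessellation stratified sampling (TSS) on a randomly shifted square grid.

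The survey uses spacing $h\to0$, so that the sample size $n$ is of order $h^{-2}$.

A *rule* $w$ assigns weights $w_x$, summing to one, to the points $x$ of $(S_t-p)/t$. It gives the map $\widehat f_w(p)=\sum_xw_xf(p+tx)$. The IDW rule, denoted by its power $\alpha$, has $w_x\propto|x|^{-\alpha}$. The value $\alpha=\infty$ denotes NN, with ties averaged. The class $\mathcal W_k$ contains all rules whose weights are supported on the $k$ nearest points, are measurable functions of their positions $x_1,\dots,x_k$, and lie in
$$\mathcal C_k=\Big\{w\in\mathbb R^k:\ \sum_i w_i=1,\ |w_i|\le k\Big\}.$$
A map is set to zero if the sample has too few points. The mean integrated squared error over a Borel set $B\subseteq A$ is
$$R_t(w;f)=\mathrm E\,\|\widehat f_w-f\|_B^2, \tag{1}$$
abbreviated to $R_t(w)$. For $B=A$ this is the criterion of Fattorini et al. (2023).

The pseudo-population $g$ is the NN map obtained from the survey. The bootstrap error at spacing $t$ is $R^*_t(w)=R_t(w;g)$, with $g$ held fixed. Monte Carlo error is disregarded. Throughout, $m$ is a deterministic magnification factor with
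$$m\to\infty,\qquad m^2h\to0 .$$
For example, $m=h^{-1/4}$ gives resamples of size about $n^{3/4}$ at spacing $mh$ and $n^{1/2}$ at spacing $m^2h$.

## 3 Linear interpolators under scale regularity

Put $\Delta_yf(p)=f(p+y)-f(p)$ if $p,p+y\in A$, and zero otherwise. The surface is *scale regular* with exponent $s\in(0,2]$ if
$$\|\Delta_yf\|^2\le C|y|^s\quad\text{for all }y \tag{2}$$
and, for every $u\in\mathbb R^2$,
$$t^{-s}\{\Delta_{tu}f(p)\}^2\,dp\ \longrightarrow\ \Gamma_u(dp)\quad\text{weakly as }t\to0, \tag{3}$$
where $\Gamma_u(\partial A)=0$. Neither $s$ nor $\Gamma_u$ is known, and no isotropy or spatial homogeneity is required. The following cases are verified in Appendix A.

- (a) Surfaces with square integrable weak gradient have $s=2$ and $\Gamma_u=(u\cdot\nabla f)^2dp$.
- (b) Surfaces of bounded variation whose jump set $J$ has positive length have $s=1$. Here $\Gamma_u$ is length measure on $J$ weighted by $(f^+-f^-)^2|u\cdot\nu|$, where $\nu$ is the normal and $f^\pm$ are the one-sided values.
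- (c) Almost every realization of a fractional Brownian field with Hurst index $H$ has $s=2H$ and $\Gamma_u\propto|u|^sdp$.

The three surfaces simulated by Fattorini et al. (2023) belong to (a) or (b).

Unless otherwise stated, $f$ is scale regular, $\Gamma_u(\partial B)=0$ for all $u$, and $\gamma(u)=\Gamma_u(B)$ is not identically zero. Put
$$K(u,v)=\tfrac12\{\gamma(u)+\gamma(v)-\gamma(u-v)\}. \tag{4}$$
Let $\mathcal W$ be the union of $\mathcal W_k$ and the IDW rules with $\alpha\in[\alpha_0,\infty]$. Proposition 1 shows that, if $\alpha_0>2+s/2$, then uniformly over $\mathcal W$
$$t^{-s}R_t(w)\ \longrightarrow\ V(w)=\mathrm E\sum_{x,x'\in\Xi}w_xw_{x'}K(x,x'). \tag{5}$$
It also shows that, for any $\alpha_0>2$ and every survey sample,
$$\sup_{w\in\mathcal W}\big|R_t^*(w)^{1/2}-R_t(w)^{1/2}\big|\le C(\|g-f\|+t^2). \tag{6}$$
The right side is $O_P(h^{s/2})$. At $t=h$ this is as large as the quantity being estimated, while at $t=mh$ it is of smaller order.

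## 4 The choice of the smoothing parameter

For continuous populations under SGS, Fattorini et al. (2023, Table 1) found that LOOCV returned the NN interpolator in all runs. Proposition 2 gives an explanation for twice continuously differentiable surfaces on a square and powers above 3. An interior grid point is symmetrically surrounded by the others, so its residual has no first-order term. LOOCV is then decided by the outermost points and, unless the normal derivative vanishes on the whole border, its choice diverges. Yet NN is asymptotically worse than IDW with a suitable finite power.

Instead, let $\widehat\alpha$ minimize $R^*_{mh}(\alpha)$ over $[\alpha_0,\infty]$, where
$$\alpha_0>2\ \text{ if } s<2,\qquad \alpha_0>3\ \text{ if } s=2. \tag{7}$$
Proposition 3 shows that, under every scheme of Sect. 2,
$$\frac{R_h(\widehat\alpha)}{\inf_{\alpha\ge\alpha_0}R_h(\alpha)}\ \longrightarrow\ 1\quad\text{in probability}. \tag{8}$$
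Here $R_h(\widehat\alpha)$ is the function $R_h$ evaluated at the selected power.

## 5 The choice of the weights

Since (6) is uniform over rules, all the weights can be learned. Let $P_1,\dots,P_k$ be the sampled locations nearest to $p$, and define
$$\widehat w(p)=\arg\min_{w\in\mathcal C_k}\Big\|\sum_{i=1}^kw_i\,\Delta_{m(P_i-p)}g\Big\|_B^2,\qquad \widetilde f(p)=\sum_{i=1}^k\widehat w_i(p)f(P_i), \tag{9}$$
taking the minimizer of least norm. Thus the configuration around $p$ is magnified and moved across the pseudo-population, and the weights that interpolate best there are applied to the observations. This quadratic programme requires neither $s$, nor a variogram model, nor knowledge of the scheme.

Proposition 4, the main result, states that for every fixed $k$
$$\lim_{h\to0}h^{-s}\,\mathrm E\|\widetilde f-f\|_B^2=\lim_{h\to0}h^{-s}\inf_{w\in\mathcal W_k}R_h(w)=V_k, \tag{10}$$
where $V_k=\mathrm E\min_{w\in\mathcal C_k}\sum_{i,j}w_iw_jK(x_i,x_j)$ and the $x_i$ are the $k$ points of $\Xi$ nearest to the origin. The expectation on the left includes the randomness of the estimated weights. The competing rule may depend on both $h$ and $f$.

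Moreover, IDW is never efficient. For every surface and scheme considered, under (7) and for all sufficiently large $k$,
$$\lim_{h\to0}\frac{\mathrm E\|\widetilde f-f\|_B^2}{\inf_{\alpha\ge\alpha_0}R_h(\alpha)}<1. \tag{11}$$

In case (a), this limit tends to zero as $k$ increases. In case (b), under URS or TSS, it can be made arbitrarily small by also applying (9) separately within sufficiently small blocks. In case (c), $V_k$ decreases to the integrated mean variance of ordinary kriging with the true variogram.

## 6 Pseudo-population bootstrap estimation of precision

Suppose that $f$ has a non-zero gradient at an interior point $p$, and fix $\alpha>3$. Proposition 5 considers the bootstrap of Fattorini et al. (2023), which resamples the IDW map at spacing $h$. The ratio of the bootstrap to the true mean squared error at $p$ converges in law to a random variable $\Lambda$ with
$$1<\mathrm E\Lambda\le5,\qquad \mathrm E\Lambda^{1/2}\ge1. \tag{12}$$
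That bootstrap is therefore asymptotically conservative on average, as simulations had suggested, but it is inconsistent.

To obtain consistency, define
$$\widehat R(w)=R^*_{mh}(w)\,\frac{R^*_{mh}(\infty)}{R^*_{m^2h}(\infty)}. \tag{13}$$
The fraction estimates $m^{-s}$ and carries the coarse error back to the survey spacing. Proposition 6 shows that, under (7),
$$\widehat R(\widehat\alpha)/R_h(\widehat\alpha)\to1,\qquad h^{-s}\widehat R(\widehat w)\to V_k\quad\text{in probability}. \tag{14}$$
Using the blocks of a fixed partition as the sets $B$ gives a map of precision.

The same formula applies at a point. Let $r^*_t(\alpha)$ be the bootstrap mean squared error at $p$, and put $\widehat c^{\,2}=r^*_{mh}(\infty)/r^*_{m^2h}(\infty)$. Under the assumptions opening this section, $\widehat c^{\,2}r^*_{mh}(\alpha)$ is ratio-consistent. If $q^*$ is the $(1-\beta)$-quantile of the absolute bootstrap error at spacing $mh$, the interval
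$$\widehat f_\alpha(p)\pm\widehat c\,q^* \tag{15}$$
has limiting design-based coverage $1-\beta$.

Finally, Proposition 7 shows that (3) cannot simply be dropped. Under SGS with $s<2$, no estimator of $R_h(\infty)$ has error $o_P(h^s)$ for all surfaces satisfying (2).

## 7 Conclusions

For scale regular surfaces, one sample suffices asymptotically to find the best weights and to measure their error, even when the sample is systematic. The pseudo-population carries the required information, provided that it is resampled above its own resolution.

The results concern continuous populations, fixed $k$ and fixed blocks. They do not cover TSS on an unshifted grid, or powers $\alpha\le3$ for smooth surfaces. No convergence rates are claimed and no simulation has been performed. The choice of $m$ for moderate sample sizes remains to be studied.

## Appendix A

Positive constants $C,c$ do not depend on $t$, $p$ or the rule. A quantity is *negligible* if it is $O(t^j)$ for every $j$. Points absent from a configuration have weight zero. The proofs fix the pattern as seen from $p$ and then integrate over $p$, by means of the following coupling.

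**Lemma 1** *Fix $k$ and $\alpha_0>2$. On one probability space there are stationary processes $\Xi\subseteq\Xi^+$, a variable $\rho\ge1$ with moments of all orders, and copies $\xi_{p,t}$ of $(S_t-p)/t$, with the following properties outside exceptional events of uniformly negligible probability.*

*(i) The set $\xi_{p,t}$ lies in $\Xi^+$ and has at least $k$ points within distance $\rho$ of the origin. For $w\in\mathcal W$,*
$$|w_x(\xi_{p,t})|\le b(x)=C\rho^{\alpha_0}(1+|x|)^{-\alpha_0}.$$

*(ii) Almost surely, $w_x(\xi_{p,t})\to w_x(\Xi)$ for each $x\in\Xi^+$, uniformly over $\mathcal W$ and over non-exceptional $p$ at distance at least $t^{1/2}$ from $\partial A$.*

*Moreover, $T_\theta=\sum_{x\in\Xi^+}b(x)(1+|x|)^\theta$ has moments of all orders if $\alpha_0>2+\theta$.*

*Proof* By convexity, there are $r_0>0$ and finitely many sectors such that, for every $p\in A$, one of them lies in $A$ when placed at $p$ and truncated at radius $r_0$.

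For a stationary scheme take $\Xi^+=\Xi$ and $\xi_{p,t}=\Xi\cap(A-p)/t$. Let $\rho\ge1$ be the least radius within which each sector contains $k$ points. A sector of radius $r$ contains $k$ disjoint discs of radius $cr$, each empty with probability decaying faster than any power of $r$. Hence $\rho$ has all moments. The exceptional event is $\{t\rho>r_0\}$.

For URS take a unit Poisson process on $\mathbb R^2\times(0,\infty)$, and call the last coordinate the mark. Let $\xi_{p,t}$ consist of the $\lfloor\lambda(A)/t^2\rfloor$ points of $(A-p)/t$ with smallest marks. Define $\rho$, $\Xi$ and $\Xi^+$ from the points with marks at most $1/2$, $1$ and $2$, respectively. Also declare exceptional the event that the largest selected mark differs from 1 by more than $t^{1/2}$. Its probability is at most $Ce^{-c/t}$.

Property (i) follows, since an IDW weight is at most $\min\{1,(\rho/|x|)^{\alpha_0}\}$. For the locations in (ii), $\xi_{p,t}$ eventually agrees with $\Xi$ on any fixed disc. This proves (ii) for $\mathcal W_k$. Restricting IDW to a disc of radius $r\ge\rho$ changes each weight by at most $\sum_{|x|>r}b(x)$, which proves (ii) for IDW. The last assertion follows from Hölder's inequality and Minkowski's inequality over unit squares. □

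On exceptional events, the weights $w_x(\Xi)$ will be used in the error $\sum_xw_x\Delta_{tx}f(p)$. Errors are bounded, so this changes all root mean squared errors negligibly. The bound and the convergence of the weights then hold without exception. Ties among distances have probability zero by stationarity.

**Proposition 1** *If $\alpha_0>2+s/2$, then (5) holds uniformly over $\mathcal W$, and $V(\alpha)$ is continuous on $[\alpha_0,\infty]$. If $\alpha_0>2$, then (6) holds. Moreover, $\mathrm E\|g-f\|^2=O(h^s)$.*

*Proof* By the portmanteau theorem, the measures in (3) give vanishing mass to shrinking neighbourhoods of $\partial A\cup\partial B$. Outside a strip of width $O(t)$ along $\partial A$, the function $\Delta_{tu}f-\Delta_{tv}f$ is a translate of $\Delta_{t(u-v)}f$ by $tv$. Polarization gives
$$t^{-s}\int_B\Delta_{tu}f\,\Delta_{tv}f\,dp\to K(u,v). \tag{A1}$$
Thus $K$ is positive semidefinite, and there is a map $Z$ into a Hilbert space with
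$$Z(0)=0,\qquad \langle Z(u),Z(v)\rangle=K(u,v),\qquad \|Z(u)-Z(v)\|^2=\gamma(u-v).$$
Also, $\gamma$ is even, homogeneous of degree $s$, and at most $C|u|^s$.

Fix a realization in Lemma 1. By (2) and Minkowski's inequality, the terms of the error with $|x|>r$ have total norm at most
$$Ct^{s/2}\sum_{|x|>r}b(x)|x|^{s/2}.$$
For the finitely many other terms, the strip of width $t^{1/2}$ along $\partial A$ contributes $o(t^{s/2})$, and elsewhere Lemma 1(ii) and (A1) apply. Letting $t\to0$ and then $r\to\infty$ gives, uniformly over rules,
$$t^{-s/2}\Big\|\sum_xw_x(\xi_{\cdot,t})\Delta_{tx}f\Big\|_B\to\Big\|\sum_{x\in\Xi}w_xZ(x)\Big\|.$$
Both sides are at most $CT_{s/2}$. Dominated convergence proves (5) and the continuity of $V$. The case of NN with $B=A$ gives the bound on $g-f$.

For a bounded function $d$, the inequality $\|\Delta_{tx}d\|\le2\|d\|$ similarly yields
$$R_t(w;d)^{1/2}\le2(\mathrm ET_0^2)^{1/2}\|d\|+Ct^2\sup|d|.$$
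Since $R_t(w;\cdot)^{1/2}$ is a seminorm, taking $d=g-f$ proves (6). □

By monotone convergence, $V_k$ decreases to $V_*$, the expected squared distance from $Z(0)$ to the closed affine span of $Z(\Xi)$.

**Lemma 2** *For every $\alpha\in(2+s/2,\infty]$, $V(\alpha)>V_*\ge0$.*

*Proof* The IDW combination of the $Z(x)$ belongs to that affine span. If $V(\alpha)=V_*$, it is almost surely the orthogonal projection of $Z(0)$. By stationarity and Fubini's theorem, for almost every $\Xi$ the corresponding statement holds at almost every target in the plane.

Fix $x,x+z\in\Xi$ and take the target $x+y$, with $y\to0$. Since $\alpha>2$, the IDW combination is $Z(x)+o(|y|^2)$. Its error is orthogonal to $Z(x+z)-Z(x)$, so that $K(y,z)=o(|y|^2)$, first for almost every $y$ and then for all $y$ by continuity.

Put $F(v)=Z(v+z)-Z(v)$. For all $v$,
$$\|F(v+y)-F(v)\|^2=2K(y,z)+2K(-y,z)=o(|y|^2).$$
Hence $F$ is constant and equals $Z(z)$. Therefore
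$$K(y,z)=\langle Z(v+y)-Z(v),F(v)\rangle=K(v+y,z)-K(v,z).$$
An additive function that is $o(|y|)$ vanishes, so $\gamma(z)=K(z,z)=0$.

The zeros of $\gamma$ form a linear subspace, because $\gamma^{1/2}$ is subadditive and homogeneous. The differences $z$ span the plane, because $\Xi$ meets every sector. Thus $\gamma\equiv0$, a contradiction. □

*Verification of the cases in Sect. 3.* Case (a) is the $L^2$ convergence of difference quotients.

In case (b), (2) follows from the boundedness of $f$ and the usual $L^1$ translation bound. For a function $\phi$ of bounded variation on an interval and a continuous $\psi$,
$$\frac1t\int\psi\,(\Delta_t\phi)^2=\iint\Big\{\frac1t\int\psi(q)I(x,y\in(q,q+t])\,dq\Big\}d\phi(x)\,d\phi(y).$$
The expression in braces is bounded and tends to $\psi(x)I(x=y)$. The limit is thus the $\psi$-weighted sum of squared jumps. The left side is at most $C\sup|\phi|$ times the variation of $\phi$. Integration over lines parallel to $u$ gives (3), by the slicing theorems in Ambrosio et al. (2000, Sect. 3.11). For this limit see also Poliakovsky (2018).

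In case (c), increments of lag $y$ at distance $r$ have correlation $O((|y|/r)^{2-s})$. The Gaussian quadratic form $|y|^{-s}\int\psi(\Delta_yf)^2$ therefore has variance $O(|y|^c)$, and higher central moments of the corresponding orders. The Borel–Cantelli lemma gives convergence for a countable dense set of $\psi$, along a net of lags with local mesh $|y|^2$. Hölder continuity of order $s/3$ extends it to all lags, giving (2) and (3).

## Appendix B

**Proposition 2** *Let $A=B=[0,1]^2$, and let $f\in C^2(A)$ satisfy $I_f=\int_{\partial A}(\partial_\nu f)^2>0$. Use SGS with $1/h$ an integer, and let $\alpha_0>3$. Every LOOCV minimizer $\alpha_{\rm CV}$ over $[\alpha_0,\infty]$ tends to infinity, and $R_h(\alpha_{\rm CV})/\inf_{\alpha\ge\alpha_0}R_h(\alpha)$ tends to a limit greater than one.*

*Proof* For NN, the residual is $O(h^2)$ at interior grid points and $O(h)$ at the four corners. At the other outermost points it is $\pm h\,\partial_\nu f/3+O(h^2)$. The sum of squares is $h\{I_f/9+o(1)\}$.

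Uniformly for $\alpha$ in a bounded interval, the residual at an outermost point away from the corners is $\pm h\kappa(\alpha)\partial_\nu f+o(h)$. Here
$$\kappa(\alpha)=\sum z_2|z|^{-\alpha}\Big/\sum|z|^{-\alpha},$$
with sums over non-zero $z\in\mathbb Z^2$ having $z_2\ge0$. On each triple $(\pm j,0),(0,j)$ the mean of $z_2$ is $j/3$, and all other terms have $z_2\ge1$. The continuous function $\kappa$ therefore exceeds $1/3$. The outermost points alone contribute at least $h\{\kappa(\alpha)^2I_f-o(1)\}$, so $\alpha_{\rm CV}\to\infty$.

By Proposition 1, it remains to find $\alpha$ with $V(\alpha)<V(\infty)$. Take a target $y$ uniform on $[0,1/2]^2$, and let $M(y)$ be the IDW mean of $z_1$ over $\mathbb Z^2$. Since $\gamma$ is quadratic, the symmetry of the grid gives
$$V(\alpha)-V(\infty)=C\,\mathrm E\{M(M-2y_1)\}.$$
Up to terms exponentially small in $\alpha$, $M$ is the total weight of $(1,0)$ and $(1,1)$. This weight is at most $1/2$. It is exponentially small for $y_1\le1/3$, and at least $c$ for $y_1\ge1/2-1/\alpha$. The difference is therefore at most $-c/\alpha+Ce^{-c\alpha}$, which is negative for large $\alpha$. □

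**Proposition 3** *Under (7), $V$ attains a minimum $V_{\rm IDW}>V_*$ on $[\alpha_0,\infty]\cap(2+s/2,\infty]$. Moreover, $h^{-s}\inf_{\alpha\ge\alpha_0}R_h(\alpha)\to V_{\rm IDW}$, and (8) holds.*

*Proof* If $\alpha_0>2+s/2$, Proposition 1 shows that both $h^{-s}R_h$ and $(mh)^{-s}R^*_{mh}$ converge uniformly to $V$, the latter in probability. The assertions follow from Lemma 2.

Suppose now that $s<2$ and $2<\alpha_0\le2+s/2$. It suffices to prove that, for $2+s/2<\alpha_1<3$ and with $c$ independent of $\alpha_1$,
$$\liminf_{t\to0}\ \inf_{\alpha_0\le\alpha\le\alpha_1}t^{-s}R_t(\alpha)\ge\frac{c}{2\alpha_1-4-s}. \tag{B1}$$
Indeed, choose $\alpha_1$ so that the right side exceeds $V(\infty)$. Powers below $\alpha_1$ are then eventually not optimal. By (6), they are selected with probability tending to zero. The first case applies on $[\alpha_1,\infty]$.

Choose a continuous $0\le\psi\le1$, compactly supported in the interior of $B$, such that $\gamma_\psi(u)=\int\psi\,d\Gamma_u$ is not identically zero. Let $R^\psi_t$ denote (1) with weight $\psi$. As in Proposition 1, $\gamma_\psi$ is continuous, conditionally negative definite and homogeneous of degree $s<2$. The Lévy–Khintchine representation, and its uniqueness for symmetric $\mu$, give
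$$\gamma_\psi(u)=\int|e^{i\omega\cdot u}-1|^2\mu(d\omega),\qquad \mu\{|\omega|>r\}=cr^{-s}.$$

Fix $y$ and put $d=\Delta_{ty}f$. Couple $S_t$ with a copy $S'_t$ that agrees with $S_t+ty$ on $A\cap(A+ty)$. For stationary schemes, translate the pattern. For URS, translate the points and redraw those leaving $A$ uniformly in $A\setminus(A+ty)$.

Let $p$ lie in the support of $\psi$. If unmatched points are removed, the error for $d$ at $p$ equals the error for $f$ at $p+ty$ under $S'_t$, minus that at $p$ under $S_t$. Unmatched points lie within $t|y|$ of $\partial A$, so their number is $O(1/t)$ in $L^4$. By Lemma 1, their total weight is $O(t^{\alpha_0-1})=o(t^{s/2})$ in $L^2$. Hence, uniformly in $\alpha$,
$$R^\psi_t(\alpha;d)^{1/2}\le2R_t(\alpha)^{1/2}+o(t^{s/2}). \tag{B2}$$

Since $\|\Delta_{tx}d\|\le2\|d\|\le C(t|y|)^{s/2}$ for all $x$, the proof of Proposition 1 applies to $d$ with the dominating variable $T_0$. The vector $Z(x)$ is replaced by $(e^{i\omega\cdot x}-1)(e^{i\omega\cdot y}-1)\in L^2(\mu)$. Thus, uniformly in $\alpha\ge\alpha_0$,
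$$t^{-s}R_t^\psi(\alpha;d)\to\int\Phi_\alpha(\omega)|e^{i\omega\cdot y}-1|^2\mu(d\omega),\qquad \Phi_\alpha(\omega)=\mathrm E\Big|\sum_{x\in\Xi}w_x(1-e^{i\omega\cdot x})\Big|^2. \tag{B3}$$

Let $0<|\omega|\le1$ and $\alpha\le3$. Let $N$ count the points of $\Xi$ in the disc of centre $\pi\omega/|\omega|^2$ and radius $1/|\omega|$. On this disc $\cos(\omega\cdot x)\le0$ and $|x|\le5/|\omega|$. The IDW normalizing sum is at most $D=\sum_x(|x|^{-\alpha_0}+|x|^{-3})<\infty$. Taking real parts,
$$\Phi_\alpha(\omega)^{1/2}\ge c|\omega|^\alpha\,\mathrm E(N/D).$$
Since $\mathrm EN=\pi|\omega|^{-2}$ and $\mathrm EN^2\le C|\omega|^{-4}$, the Cauchy–Schwarz inequality gives $\mathrm E\{NI(D\le D_0)\}\ge\mathrm EN/2$ for a large constant $D_0$. Therefore $\Phi_\alpha(\omega)\ge c|\omega|^{2\alpha-4}$.

By (B2) and (B3), for every $y$ the left side of (B1) is at least
$$c\int_{|\omega|\le1}|\omega|^{2\alpha_1-4}|e^{i\omega\cdot y}-1|^2\mu(d\omega).$$
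When $y$ is averaged over expanding discs, the last factor tends to 2. Fatou's lemma proves (B1). □

## Appendix C

**Proposition 4** *Let $f$ be scale regular and use any scheme of Sect. 2.*

*(i) For every fixed $k$, (10) holds. This part also allows $\gamma\equiv0$.*

*(ii) Under (7), (11) holds for all $k$ beyond a threshold depending on $f$, $B$, $\alpha_0$ and the scheme.*

*(iii) In case (a), $V_k\to0$. In case (b), under URS or TSS, for every $\varepsilon>0$ there are $k$ and a finite partition of $A$ such that applying (9) on each block gives $\lim h^{-1}\mathrm E\|\widetilde f-f\|^2<\varepsilon$.*

*Proof* (i) Write $\mathbf K=\{K(x_i,x_j)\}$, and let $w^\circ\in\mathcal W_k$ be the least-norm minimizer of $w^\top\mathbf Kw$ over $\mathcal C_k$. Then $V_k=V(w^\circ)=\inf_{\mathcal W_k}V$. Uniformity in (5), whose proof does not use $\gamma\not\equiv0$, gives the second equality in (10).

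Let $G=\{\|g-f\|^2\le m^{s/2}h^s\}$, so that $\Pr(G^c)\to0$. Fix $x_1,\dots,x_k$. Replacing $g$ by $f$ changes the norm in (9) by at most $2k^2\|g-f\|$. By (A1), the objective divided by $(mh)^s$ thus tends to $w^\top\mathbf Kw$, uniformly over $\mathcal C_k$ and over samples in $G$. By convexity, on $G$ the vector $v=\widehat w-w^\circ$ satisfies
$$v^\top\mathbf Kv\le\widehat w^\top\mathbf K\widehat w-w^{\circ\top}\mathbf Kw^\circ\le\delta_h, \tag{C1}$$
where $\delta_h\to0$ depends on $x_1,\dots,x_k$ but not otherwise on the sample.

Consider first the map that uses $\widehat w$ on $G$ and $w^\circ$ otherwise. Apply Lemma 1, using $w^\circ(\Xi)$ on exceptional events, and fix a realization. Outside the boundary strip, the $k$ nearest points are eventually those of $\Xi$. The vector $v$ still varies with $p$, because the coupled sample does. However, with $\mathbf d(p)=(\Delta_{hx_i}f(p))_{i\le k}$ and any $\eta>0$, (C1) and the Cauchy–Schwarz inequality give
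$$(v^\top\mathbf d)^2\le(\delta_h+C\eta)\,\mathbf d^\top(\mathbf K+\eta\mathbf I)^{-1}\mathbf d .$$
By (A1), the integral over $B$ of the last quadratic form, divided by $h^s$, tends to $\operatorname{tr}\{(\mathbf K+\eta\mathbf I)^{-1}\mathbf K\}\le k$. As $\eta$ is arbitrary, $v$ contributes $o(h^{s/2})$ to the norm of the error. The strip and the domination are handled as in Proposition 1. The normalized mean integrated squared error of this map therefore tends to $V_k$.

To pass to $\widetilde f$, it suffices to show that $\mathrm E\{YI(G^c)\}=o(h^s)$, where
$$Y=\int_A\sum_{i\le k}\{f(P_i)-f(p)\}^2dp$$
and the $P_i$ are the neighbours of $p$. Samples with fewer than $k$ points contribute negligibly. For $0<\epsilon<1$, let $\zeta(q)^2$ be the mean of $\{f(q)-f(q')\}^2$ over $q'\in A$ within distance $\epsilon h$ of $q$. This set has area at least $c(\epsilon h)^2$, so (2) gives $\|\zeta\|^2\le C(\epsilon h)^s$. With $r_p=|P_k-p|/h$,
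$$\{f(P_i)-f(p)\}^2\le2\zeta(P_i)^2+C\epsilon^{-2}\int_{|u|\le r_p+1}\{\Delta_{hu}f(p)\}^2du .$$
By Lemma 1(i), the first term contributes at most $C(\epsilon h)^s$ to $\mathrm EY$, up to a negligible quantity. The $r_p$ have uniformly bounded moments of all orders. By Minkowski's inequality, the contribution of the second term to $Y$ has root mean square at most
$$C\epsilon^{-2}\int\|\Delta_{hu}f\|^2\sup_p\Pr(r_p+1\ge|u|)^{1/2}du\le C\epsilon^{-2}h^s.$$
Hence $h^{-s}\mathrm E\{YI(G^c)\}\le C\epsilon^s+C\epsilon^{-2}\Pr(G^c)^{1/2}+o(1)$. Let $h\to0$ and then $\epsilon\to0$.

(ii) The limit in (11) is $V_k/V_{\rm IDW}$, and $V_k\downarrow V_*<V_{\rm IDW}$ by Proposition 3.

(iii) In case (a), $w^\top\mathbf Kw=\gamma(\sum_iw_ix_i)$. The origin almost surely lies in the convex hull of $\Xi$, so $V_*=0$.

In case (b), let $\chi$ be length measure on $J$ weighted by $(f^+-f^-)^2$. Take blocks $B$ with $\chi(\partial B)=0$ and arbitrary vectors $\nu_B$. Placing all the weight on one point in each block bounds the sum of the limits in (10) by
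$$\int\mathrm E\min_{i\le k}|x_i\cdot\nu|\,d\chi+2\,\mathrm E|x_k|\sum_B\int_B|\nu-\nu_B|\,d\chi .$$
Under URS and TSS, every given infinite strip almost surely meets $\Xi$. The first term thus tends to zero as $k\to\infty$. For fixed $k$, the second is arbitrarily small for fine partitions and suitable $\nu_B$, because continuous functions are dense in $L^1(\chi)$. □

## Appendix D

The pointwise results do not require scale regularity. They assume that $f$ is bounded and differentiable at an interior point $p$, with $a=\nabla f(p)\ne0$, and that $\alpha\ge\alpha_0>3$. Define the stationary field
$$U_\alpha(y)=\sum_{x\in\Xi}w_x(y)\,a\cdot(x-y),\qquad\sigma_\alpha^2=\mathrm E\,U_\alpha(0)^2,$$
where $w_x(y)$ are the IDW weights at the target $y$. Since $|\Delta_{tx}f(p)|\le Ct|x|$, Lemma 1 and domination by $T_1$ give
$$\sup_{\alpha\ge\alpha_0}\big|t^{-1}\{\widehat f_\alpha(p)-f(p)\}-U_\alpha(0)\big|\to0\quad\text{in }L^2. \tag{D1}$$

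Near each $x\in\Xi$, $U_\alpha(y)=a\cdot(x-y)+o(|x-y|)$. For finite $\alpha$, the field is therefore non-constant and real analytic on the connected set $\mathbb R^2\setminus\Xi$. For NN it is piecewise affine with gradient $-a$. Its level sets are null, so by stationarity $U_\alpha(0)$ has no atoms. In particular, the continuous function $\alpha\mapsto\sigma_\alpha$ is positive.

**Proposition 5** *Under the pointwise assumptions, fix $\alpha\in(3,\infty]$ and resample the IDW map at spacing $h$. The ratio of the bootstrap to the true mean squared error at $p$ converges in law, together with its mean, to a variable $\Lambda$ satisfying (12).*

*Proof* Apply the argument for (D1) at $p+hy$, with the pattern $\Xi-y$. It shows that $h^{-1}\{\widehat f_\alpha(p+hy)-f(p)\}$ tends in $L^2$ to $a\cdot y+U_\alpha(y)$, and has norm at most $C(1+|y|)$ whenever $p+hy\in A$.

Let $\Xi^*$ be the independent pattern of the resample. Conditioning on it and using its bound $T_1$, the bootstrap error divided by $h$ tends in $L^2$ to $U^*+Q$, where
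$$U^*=\sum_{y\in\Xi^*}w_y^*\,a\cdot y,\qquad Q=\sum_{y\in\Xi^*}w^*_yU_\alpha(y)-U_\alpha(0).$$
In this coupling the ratio tends in $L^1$ to $\Lambda=\mathrm E\{(U^*+Q)^2\mid\Xi\}/\sigma_\alpha^2$.

Stationarity gives $\mathrm E(Q\mid\Xi^*)=0$ and $\mathrm EQ^2\le4\sigma_\alpha^2$. Hence $\mathrm E\Lambda=1+\mathrm EQ^2/\sigma_\alpha^2\le5$. Jensen's inequality for the $L^2$ norm over $\Xi^*$ gives $\mathrm E\Lambda^{1/2}\ge1$.

Suppose that $Q=0$ almost surely. Given $\Xi^*$, $U_\alpha(0)$ is then a convex combination of variables with the same $L^2$ norm as itself. By strict convexity, $U_\alpha(y)=U_\alpha(0)$ almost surely for the point $y$ of $\Xi^*$ nearest to the origin. That point has an absolutely continuous law. The set of $y$ with this property is thus a group of positive measure, and equals $\mathbb R^2$ by Steinhaus' theorem. The field would be constant almost everywhere, a contradiction. □

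**Proposition 6**

*(i) Under the assumptions of Sect. 3, if $\alpha_0>2+s/2$, then $\sup_{\mathcal W}|\widehat R(w)-R_h(w)|=o_P(h^s)$. Under (7), (14) holds.*

*(ii) Under the pointwise assumptions, the ratio of $\widehat c^{\,2}r^*_{mh}(\alpha)$ to the true mean squared error at $p$ tends to one in probability, uniformly in $\alpha\ge\alpha_0$. The coverage of (15) tends to $1-\beta$ for any fixed power in $[\alpha_0,\infty]$, and for any data driven power in that range converging in probability to a constant.*

*Proof* (i) By Proposition 1, $t^{-s}R_t^*\to V$ uniformly in probability for $t=mh$ and $t=m^2h$. Since $V(\infty)>0$, the fraction in (13) is $m^{-s}\{1+o_P(1)\}$. This proves the uniform assertion.

By the proof of Proposition 3, with probability tending to one $\widehat\alpha$ lies in a range where that assertion applies and $V\ge V_{\rm IDW}>0$. This gives the first limit in (14). Finally, (9) defines a rule $\widehat w\in\mathcal W_k$ as a function of the $x_i=(P_i-p)/h$. By (C1) and dominated convergence, $V(\widehat w)\to V_k$ in probability, which gives the second.

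(ii) Let $\delta(q)$ be the distance from $q$ to the survey sample, capped at the diameter of $A$. Lemma 1 gives $\mathrm E\,\delta(q)^2\le Ch^2$ uniformly in $q$. Differentiability at $p$ gives
$$|g(q)-f(p)-a\cdot(q-p)|\le\eta(|q-p|)\,|q-p|+C\delta(q),$$
where $\eta$ is bounded and tends to zero at zero. Let $e^*_t(\alpha)$ be the bootstrap error at $p$. Sum this inequality against the weight bound $b$ of the independent resample. Minkowski's inequality and dominated convergence yield
$$\Big(\mathrm E\sup_{\alpha\ge\alpha_0}|t^{-1}e_t^*(\alpha)-U^*_\alpha(0)|^2\Big)^{1/2}\le o(1)+Ch/t,$$
where $U^*_\alpha$ is the field generated by $\Xi^*$.

For $t=mh$ and $t=m^2h$, it follows that $t^{-2}r^*_t(\alpha)\to\sigma^2_\alpha$ uniformly in probability. Hence $m\widehat c\to1$ in probability, and (D1) proves ratio consistency. The conditional law of $|e^*_{mh}|/(mh)$ and the law of $|\widehat f_\alpha(p)-f(p)|/h$ have the same atomless limit, which proves the coverage statement. Uniformity and continuity in $\alpha$ extend it to convergent data driven powers. □

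**Proposition 7** *Let $0<s<2$ and $B=A$. Under SGS, no estimator of $R_h(\infty)$ has error $o_P(h^s)$ for every continuous surface satisfying (2).*

*Proof* Put $h_j=2^{-j^2}$. Let the $\tau_j$ be uniform on $\{0,1\}$ and the $\theta_j$ uniform on $[0,1]$, all independent, and set
$$f(p)=\sum_{j\ge1}h_j^{s/2}\cos 2\pi(\tau_jp_1/h_j+\theta_j).$$
Every realization is Hölder continuous of order $s/2$, and so satisfies (2). Over distances $O(h_j)$, the terms other than the $j$-th have total increment $o(h_j^{s/2})$. Direct integration of the $j$-th term gives
$$h_j^{-s}R_{h_j}(\infty)=\tau_j\lambda(A)+o(1).$$

On a grid of spacing $h_j$, the $j$-th term is constant. Its phase is uniform and independent of $\tau_j$, of the grid and of the other terms. The data are therefore independent of $\tau_j$. An estimator with the stated property for every realization would, by dominated convergence, identify $\tau_j$ with probability tending to one. This is impossible. □
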